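# The Price of the Last Level in Explainable $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold tree with $k$ leaves can have depth $k-1$. We ask how much its $k$-center radius may have to grow to save one level, or $t$ levels, without additional leaves. In $\mathbb R^d$, the price of one level is infinite for $k\le 2d+1$. For $k\ge 2d+2$ it is $\Theta(\sqrt d)$ in the Euclidean norm and at most $5$ in the maximum norm, where $5$ is exact in all sufficiently large dimensions. In the plane, for $k\ge30$, it is exactly $3$ in the maximum norm and lies between $3$ and $(1+\sqrt{34})/2<3.42$ in the Euclidean norm. This improves Xiu's lower bound $\sqrt{17/2}$ and shows that it was within $1/2$ of the truth. In every fixed dimension, saving $t\le k/2$ levels costs $\Theta(t^{(d-2)/(d-1)})$. Thus half of the levels can be saved at constant cost in the plane, but in no higher dimension. We determine the order of the price at every depth down to $k^{1-1/d}$.

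## 1 Introduction

In the model of Dasgupta et al. [1], a clustering is explained by a decision tree that has one leaf per cluster and tests one coordinate at each node. Laber and Murtinho [2] showed that, for $k$-center in fixed dimension $d$, requiring such a tree costs a factor $\Theta(k^{1-1/d})$. The tree may be as deep as $k-1$, so a single assignment may need a long explanation.

Deng et al. [3] compared the best shallow tree with the best tree of any depth. For planar $k$-means and $k$-median, they proved that even the step from depth $k-1$ to depth $k-2$ can cause an unbounded loss. For $k$-center, their ladder construction shows that this step can cost a factor $2-\varepsilon$ [3, Theorem 4.1]. Xiu [4] raised the factor to $\sqrt{17/2}$ by analyzing a tail of the same ladder.

The open question in both papers concerns logarithmic depth. Their lower bounds, however, take full effect as soon as one level is removed. This suggests a different question: *what does that last level cost, and how does the cost grow as further levels are removed?* We know of no earlier upper bound for either quantity. Arya's size–height trade-offs for binary space partitions [5] are related, but there depth is paid for with leaves, and here the leaf budget is fixed.

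We show that the last level has a price bounded independently of $k$ as soon as that price is finite. In the maximum norm the bound is also independent of the dimension. The dimension matters for the subsequent levels: $t$ of them cost a constant in the plane and $\Theta(\sqrt t)$ in $\mathbb R^3$.

There are two upper-bound arguments. If no level can be saved, the clusters can only be peeled off one at a time, and each is blocked by one removed earlier. This forces two clusters to be close. To save many levels, we rebuild the tree in shells around a bounding box. Cuts near different faces interfere only along faces of codimension two. Either few clusters lie there, or enough lie there to pay for a grid.

Several ingredients are borrowed. Our planar one-level lower bound places new clusters on the ladder of [3, 4]. Trading clusters for grid cells comes from [2], as does the use of digits to spread out clusters whose projections leave no gap. We also use the shifted grid of Hochbaum and Maass [6].

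## 2 Model and results

A *cut* is a test $x_i<\theta$, and a *tree* is a binary decision tree of cuts. Given a finite set $X\subset\mathbb R^d$, we prune empty branches, so a tree with $n$ leaves has depth at most $n-1$. The *radius* of a set is that of its smallest enclosing ball, with arbitrary center. The radius of a tree is the largest radius of its leaf sets.

Let $\mathrm{OPT}_{\exp}(X,k)$ be the least radius of a tree with at most $k$ leaves, and let $\mathrm{OPT}_h(X,k)$ be the same minimum over trees of depth at most $h$. Define
$$P_d(k,h)=\inf\{C:\ \mathrm{OPT}_h(X,k)\le C\,\mathrm{OPT}_{\exp}(X,k)\text{ for all finite }X\subset\mathbb R^d\},$$
with $\inf\emptyset=\infty$. We write $P_d$ for Euclidean radii and $P_d^\infty$ for maximum-norm radii. Throughout, $d\ge2$.

**Theorem 1** (One level in the plane). *For every $k\ge30$,*
$$P_2^\infty(k,k-2)=3\qquad\text{and}\qquad 3\le P_2(k,k-2)\le\frac{1+\sqrt{34}}2=\sqrt{17/2}+\frac12 .$$

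**Theorem 2** (One level in any dimension). *For $2\le k\le2d+1$, both prices at depth $k-2$ are infinite. For every $k\ge2d+2$:*

- (i) *$P_d^\infty(k,k-2)\le5$, with equality if $d\ge222$;*
- (ii) *$\sqrt d-1\le P_d(k,k-2)\le5\sqrt d$.*

**Theorem 3** (Many levels). *Fix $d$. For all sufficiently large $k$ and all integers $h$ with $k^{1-1/d}\le h\le k-2$, both $P_d(k,h)$ and $P^\infty_d(k,h)$ are*
$$\Theta_d\!\left((k-h)^{\frac{d-2}{d-1}}\,(k/h)^{\frac1{d-1}}\right).$$

A *family* is a collection of disjoint nonempty finite sets, called *clusters*. A tree *realizes* a family if the clusters are its leaf sets. The family is then *separable*. The *shadow* of a cluster on an axis is the smallest closed interval containing its projection. A cut is *clean* if it splits no cluster.

Separability survives deleting clusters, deleting points, and adding a distant singleton. To bound a price from above, it therefore suffices to treat separable families of exactly $k$ clusters of radius at most one. Rescaling covers all other values of the optimum, including zero. Most of our lower bounds use the following observation.

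**Lemma 4** (Distant clusters). *Suppose a separable family has at most $k$ clusters, each of radius at most $r$, and points of different clusters are at distance at least $\Delta$. If no tree of depth at most $h$ realizes it, then the price at $(k,h)$ is at least $\Delta/(2r)$.*

*Proof.* Add distant singletons to obtain $k$ clusters. In a tree of radius below $\Delta/2$, no leaf meets two clusters. If the tree has at most $k$ leaves, it must realize the family. $\square$

## 3 Peeling and the dimension-free bound

Fix $\rho\ge1$. A separable family $\mathcal F$ of $k$ clusters of radius at most one is *$\rho$-stiff* if no tree on its union has at most $k$ leaves, depth at most $k-2$, and radius at most $\rho$. All its shadows have length at most two.

A cluster is *exposed* in a subfamily if a clean cut separates it from all the other clusters of that subfamily. It stays exposed when other clusters are deleted. A subfamily is *reachable* if it arises from $\mathcal F$ by repeatedly removing an exposed cluster.

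**Lemma 5** (Peeling). *Let $S$ be a reachable subfamily of a $\rho$-stiff family, with $|S|=n\ge2$.*

- (a) *No tree on $\bigcup S$ has radius at most $\rho$ and fewer than $n$ leaves.*
- (b) *If $2\le p\le n-2$, no cut divides $\bigcup S$ into two sets that have trees of radius at most $\rho$ with at most $p$ and $n-p$ leaves, respectively.*

*In particular, no clean cut of $S$ has two or more clusters on each side, and $S$ has an exposed cluster.*

*Proof.* A failure of (a) or (b) gives a tree on $\bigcup S$ with at most $n$ leaves, depth at most $n-2$, and radius at most $\rho$. Preceding it by the $k-n$ cuts that reach $S$ contradicts stiffness. For the last claim, apply (b) to the root cut of a tree realizing $S$. $\square$

**Proposition 6.** *Let $\rho$ be the radius of a cube of side $10$ in $\mathbb R^d$. If $k\ge2d+2$, no family is $\rho$-stiff.*

*Proof.* Suppose $\mathcal F$ is $\rho$-stiff. At most $2d$ of its clusters are exposed, one at each end of each axis. We can therefore choose a minimal reachable subfamily $S$ with at least two unexposed clusters.

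Let $Z$ be exposed in $S$. By minimality, $S-Z$ has at most one unexposed cluster, and such a cluster is also unexposed in $S$. Choose distinct $A,B$, both unexposed in $S$, so that every cluster of $S-Z$ other than $A$ is exposed in $S-Z$. Then every subfamily of $S-Z$ containing $A$ is reachable.

Suppose that on some axis the open interval $I$ between the shadows of $A$ and $B$ has length greater than six, with $A$ at its lower end. The shadows of $S$ cover $I$. Otherwise a clean cut would separate $A$ from $B$, and Lemma 5 would make one of them exposed.

The part of $I$ outside the shadow of $Z$ has measure greater than four. It thus contains points $u,v$ with $v-u>4$. Let $A',B'\in S-Z$ have shadows containing $u$ and $v$, respectively. The cut at $(u+v)/2$ divides the reachable family $\{A,A',B',B\}$ cleanly into two pairs, contradicting Lemma 5.

Hence $A\cup B$ lies in a cube of side $2+6+2=10$. Since $\{A,B\}$ is reachable, this contradicts Lemma 5(a). $\square$

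## 4 The last level in the plane

In this section $\rho=3$ for the maximum norm and $\rho=(1+\sqrt{34})/2$ for the Euclidean norm. We suppose that a planar family of $k\ge30$ clusters is $\rho$-stiff and derive a contradiction.

**Lemma 7** (No thin families). *No reachable subfamily with at least four clusters lies in an axis-parallel strip of width two.*

*Proof.* Say the strip is vertical. By Lemma 5, every gap in the union of the $y$-shadows has a single cluster above it or a single cluster below it. Removing at most two exposed clusters leaves $n\ge2$ clusters whose $y$-shadows have connected union. They lie in a $2\times2n$ rectangle. Cut it into $\lceil n/2\rceil<n$ pieces of size at most $2\times4$. Each has radius at most $\sqrt5$, contradicting Lemma 5(a). $\square$

One of the four sides (top, right, bottom, left) of a subfamily is *open* if some clean cut has exactly one cluster on that side. The *gap* of this cluster is the closed interval between its shadow and the nearest other shadow on the tested axis.

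**Lemma 8** (Blocking). *Let $S$ be reachable with $|S|\ge7$, and remove the cluster $B$ at an open side. That side becomes closed, and at most one closed side becomes open. A newly opened side is perpendicular to the side of $B$, and its gap is contained in the shadow of $B$.*

*Proof.* Say $B$ is at the top. If the top of $S-B$ were open, a clean cut would detach two clusters from $S$, contradicting Lemma 5. If the bottom of $S-B$ is open, it was already open in $S$.

Suppose the right side is newly open, with cluster $A$. A cut inside its gap that missed the $x$-shadow of $B$ would detach either $\{A\}$ or $\{A,B\}$ from $S$. Neither is possible, so the shadow of $B$ contains the gap. The same holds on the left. If both sides were newly open, the other $|S|-3$ clusters would form a reachable family in the strip over the shadow of $B$, contradicting Lemma 7. $\square$

**Lemma 9** (Covering). *Let $B$ lie in the unit ball about the origin, and put $\Sigma=\{-5\le y\le0\}$.*

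- (a) *The union of $B$ with either $[0,3]\times[-5,0]$ or $[-3,0]\times[-5,0]$ has radius at most $\rho$.*
- (b) *Let $A,A'$ have disjoint $x$-shadows of length at most two, with that of $A$ meeting that of $B$. Then $B\cup((A\cup A')\cap\Sigma)$ has a tree with at most two leaves and radius at most $\rho$.*

*Proof.* For the maximum norm, the sets in (a) lie in $[-3,3]\times[-5,1]$. For the Euclidean norm, let $v=(\pm3,-5)$. The disk with diameter from $v$ to $-v/\sqrt{34}$ has radius $\rho$. It contains the unit disk and the disk with diameter from $0$ to $v$, and the latter contains the rectangle.

For (b), note that an $x$-shadow meeting that of $B$ lies in $[-3,3]$. If the shadow of $A'$ also meets that of $B$, cut at $x=0$ and use (a). Otherwise a vertical cut separates $A'$ from $A\cup B$, and it remains to cover $B\cup(A\cap\Sigma)$. If the $x$-shadow of $A$ misses $0$, use (a). If it contains $0$, the set lies in a $3\times6$ rectangle. This has radius $3$ in the maximum norm and $\sqrt{45}/2<\rho$ in the Euclidean norm. $\square$

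**Proposition 10.** *No planar family of $k\ge30$ clusters is $\rho$-stiff.*

*Proof.* Perform 24 removals, always using the side just opened if there is one. The number of open sides stays between one and four. By Lemma 8 it never increases, and it decreases whenever a removal opens no side. At most three removals therefore open no side, so some six consecutive removals each open one.

We obtain reachable families $S_1,\dots,S_8$ with $S_{j+1}=S_j-A_j$ and $|S_8|\ge5$, such that for $2\le j\le7$:

> (∗) The sides of $A_{j-1}$ and $A_j$ are perpendicular, and the shadow of $A_{j-1}$ contains the gap of $A_j$ in $S_j$.

In particular, these gaps have length at most two. In each case below we name a cluster $B$ and place the origin at the center of a unit ball containing it. We may take this center in the bounding box of $B$, since moving a coordinate into the corresponding shadow increases no distance to a point of $B$.

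*Case 1: $A_j$ and $A_{j+2}$ use the same side for some $2\le j\le5$.* Say it is the top. Put $B=A_j$, $W=A_{j+1}$, $D=A_{j+2}$, and let $y_0$ be the least $y$-coordinate in $D$.

By (∗), the $y$-shadow of $W$ contains $y_0$, so $S_{j+1}$ lies in $\{y\le y_0+2\}$. The lowest point of $B$ thus has height at most $y_0+4$, which gives $y_0\ge-5$. Since $S_{j+1}$ lies below $B$, all its points with $y\ge y_0$ belong to $\Sigma$.

Cut $S_j$ at $y_0$. The upper side consists of $B$, $D$, and part of $W$. The $x$-shadow of $W$ meets that of $B$ and is disjoint from that of $D$. By Lemma 9(b), two leaves suffice for the upper side. At most $|S_j|-2$ leaves are needed for the lower side, contradicting Lemma 5(b).

*Case 2: there is no such $j$.* By symmetry, $A_2,\dots,A_7$ use the sides top, right, bottom, left, top, right. Put $B=A_2$, $D=A_6$, $E=A_7$. Let $y_0$ be the least $y$-coordinate in $D$ and $x_0$ the least $x$-coordinate in $E$. Then
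$$A_3,\ A_4,\ S_7\ \text{ lie in }\{y<y_0\},\qquad A_4,\ A_5,\ S_8\ \text{ lie in }\{x<x_0\}.\tag{1}$$
Only the first member of each list needs an argument. By (∗), the $y$-shadow of $A_3$ contains the least $y$-coordinate in $S_5$. If it reached $y_0$, then $S_7$ would violate Lemma 7. Likewise, if the $x$-shadow of $A_4$ reached $x_0$, then $S_8$ would violate Lemma 7.

The $y$-shadow of $A_5$ contains $y_0$, and the $x$-shadow of $D$ contains $x_0$. Together with (1), this places $S_3$ in $\{y\le y_0+2\}$ and $S_4$ in $\{x\le x_0+2\}$. As before, $y_0\ge-5$. The $x$-shadow of $B$ contains the largest $x$-coordinate in $S_4$, so also $x_0\ge-3$.

If the $x$-shadows of $B$ and $D$ meet, cut $S_2$ at $y_0$. The upper side consists of $B$, $D$, and part of $A_5$. Lemma 9(b) gives the same contradiction as in Case 1.

Otherwise $D$ lies to the left of $B$. Cut $S_2$ at $x_0$. The right side consists of $B$, $A_3$, $E$, and
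$$D^+=D\cap\{x\ge x_0\}\subset[-3,0]\times[-5,0].$$
A cut at $y_0$ separates $B\cup D^+$ from $A_3\cup E$, and a vertical cut separates $A_3$ from $E$. By Lemma 9(a), three leaves suffice on the right. At most $|S_2|-3$ are needed on the left, again contradicting Lemma 5(b). $\square$

## 5 Instances that force the last level

The rigidity theorem of [4] holds for arbitrary partitions. We obtain a larger constant by using the fact that the partition comes from a tree.

**Lemma 11** (Tree rigidity). *In each of $k$ clusters, mark a subset with the same bounding box as the cluster. Suppose that every cut splits at most one cluster. Suppose also that each cluster, together with any marked point of another cluster, has radius at least $\rho$. Then every tree with at most $k$ leaves and radius below $\rho$ realizes the family.*

*Proof.* For a node $u$, let $\ell(u)$ count the leaves in its subtree, and let $w(u)$ count the clusters that reach $u$ whole. Call $u$ *charged* if it also receives a marked point of some other cluster. We claim that $\ell(u)\ge w(u)$, with strict inequality if $u$ is charged or its subtree splits one of these $w(u)$ clusters.

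At a leaf, the radius hypothesis gives $w(u)\le1$, and $w(u)=0$ if $u$ is charged. Now let $u$ have children $u',u''$. If its cut splits a cluster that reaches $u$ whole, it splits exactly one, and both children are charged. By induction,
$$\ell(u)\ge w(u')+w(u'')+2=w(u)+1.$$
Otherwise $w(u)=w(u')+w(u'')$, and either condition for strictness passes to a child. This proves the claim.

At the root, $\ell\le k=w$, so no cluster is split. No leaf contains two clusters, by the radius hypothesis. $\square$

The ladder centers of [4] are $c_j=(2j,2j)$ for even $j$ and $c_j=(2j+4,2j-4)$ for odd $j$, where $0\le j<k$. We use [4, Lemma 8]: *the clusters $c_j+\{\pm(1,0),\pm(0,1)\}$ are separable, and every tree realizing them has depth at least $k-1$.* Since the cells of a tree are boxes, this holds for any clusters with the same bounding boxes.

*Proof of Theorem 1.* Proposition 10 gives the upper bounds. For the lower bounds, take the clusters $A_j=c_j+O$ of radius one. In the maximum norm let $O=\{\pm(1,-1)\}$, with both points marked. In the Euclidean norm let
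$$O=\{\pm(1,0),\ \pm(0,1),\ \pm(\tfrac35,\tfrac45),\ \pm(\tfrac45,\tfrac35)\},$$
with the first four points marked. On each axis the centers have distinct even coordinates, so every cut splits at most one cluster.

Let $p$ be a marked point of $A_j$, and let $i\ne j$. The vector $c_j-c_i$ either equals $\pm(4,4)$ or has a coordinate of absolute value at least six. Hence $p-c_i$ has a coordinate of absolute value at least five, except for the Euclidean cases $\pm(3,4)$ and $\pm(4,3)$. Such a coordinate puts $p$ at distance at least six from a point of $A_i$. In the exceptional cases, $p$ is at distance six from $c_i-(p-c_i)/5\in A_i$.

By Lemma 11, a tree with at most $k$ leaves and radius below three realizes the family. Its depth is therefore $k-1$. $\square$

*Proof of Theorem 2.* Let $\mathbf u_1,\dots,\mathbf u_d$ be the standard basis. For $k\le2d+1$ we extend a standard example [7, Figure 2] and take any $k$ of the points $0,\pm\mathbf u_i$. Every nontrivial cut isolates one point, so radius zero requires depth $k-1$. For $k\ge2d+2$, Proposition 6 gives both upper bounds.

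For the lower bound in (ii), extend $c_j$ to $\hat c_j\in\mathbb R^d$ by repeating its first coordinate. Use the clusters $\{\hat c_j\pm\mathbf u_i:1\le i\le d\}$. Their clean cuts are those of the planar ladder, so they are separable and require depth $k-1$. Different centers differ by at least two in every coordinate. Lemma 4 applies with $r=1$ and $\Delta=2\sqrt d-2$.

For the lower bound in (i), we construct two-point clusters $\{p_n^0,p_n^1\}$, $1\le n\le k$, on 222 axes. Any further coordinates are zero. On each axis, a cluster is assigned an integer *slot* $s$, and its points take the coordinates $s,s+1$ in some order. On the first two axes, consecutive slots are assigned in the orders
$$1,2,3,4,\ 6,5,\ 8,7,\ \dots\qquad\text{and}\qquad 1,2,3,4,5,\ 7,6,\ 9,8,\ \dots,$$
with the slots of indices greater than $k$ left empty.

Divide the indices into eleven ordered classes: $\{1\},\dots,\{5\}$, followed by the six residue classes modulo six of the indices $n\ge6$. For each pair of classes $U<V$ and each $(a,b)\in\{0,1\}^2$, add an axis as follows.

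- Put the clusters of $U$ in slot $0$, with $p^a_n$ at coordinate $0$.
- Put the clusters of $V$ in slot $4$, with $p^b_n$ at coordinate $5$.
- Put cluster $5$ in slot $3$ unless it is already placed.
- Put the rest in slots $0,\dots,4$ so that clusters $1,\dots,5$ fill all five slots.

This adds $4\binom{11}2=220$ axes. Points from different classes differ by five on one of them. Points from different clusters of one class differ by at least five on the first axis.

For $n\ge5$, the shadows of clusters $1,\dots,n$ have exactly one gap over all axes. It lies on one of the first two axes and isolates cluster $n$. Among clusters $1,\dots,4$, each of $2,3,4$ is exposed, on an axis that pairs it with cluster $1$. No clean cut divides these four into pairs, because cluster $5$ never occupies slot $2$ of an added axis. The family is thus separable and requires depth $(k-4)+3=k-1$. Apply Lemma 4 with $r=1/2$ and $\Delta=5$. $\square$

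## 6 Rebuilding a tree in shells

The *width* of a set is its maximum-norm diameter. For fixed $d$, it is within a constant factor of the radius in either norm.

**Lemma 12** (Shells). *Let $C\ge1$, and let $q$ be a positive integer. Suppose a separable family of $n$ clusters of width at most one lies in a cube of side $qC$. Then its union has a tree of depth $O_d(q^{d-1})$ with at most $n$ leaves, each of width at most $2C$.*

*Proof.* Call a separable family *thin* if its bounding box has a side of length at most $2C$. If it has at least $q^{d-1}$ clusters, use a grid with $q$ parts along each other axis. Otherwise use its own tree. In both cases the depth is below $q^{d-1}$, and there are no more leaves than clusters.

Now suppose the bounding box $R=\prod_i[l_i,u_i]$ has all sides longer than $2C$. Its *core* is $\prod_i[l_i+C,u_i-C]$. In a realizing tree, follow the core from the root to the first node $v$ that is a leaf or whose cut splits the core.

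Each earlier cut on this path keeps a half-space containing the core. It detaches clusters lying within distance $C$ of one face $\sigma$ of $R$. Let $H_\sigma$ be the smallest half-space kept for the face $\sigma$, or $\mathbb R^d$ if there is none. The clusters reaching $v$ lie in every $H_\sigma$. Each of the others, which we call *outer*, is disjoint from some $H_\sigma$.

Call an outer cluster *mixed* if at least two of the $H_\sigma$ fail to contain it. A cluster disjoint from $H_\sigma$ lies in the half-space of the opposite face. Consequently a mixed cluster lies entirely within distance $C+1\le2C$ of two faces on different axes. Let $g$ be the number of mixed clusters, and put $G=4d^2q^{d-2}$.

*Suppose $g<G$.* Keep the at most $g$ cuts of the path that detach a mixed cluster. In each maximal run of other cuts, keep only the innermost cut for each face. These cuts are clean: a cluster detached during the run is unmixed, so it lies beyond the innermost cut for its own face and inside all the other kept half-spaces. The same clusters survive the run. The new path has at most $g+2d(g+1)$ cuts, and each group it detaches is thin.

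*Suppose $g\ge G$.* Cut along the boundaries of the $H_\sigma$ in any order. This detaches the outer points in at most $2d$ slabs of thickness at most $C$. From the slab of $\sigma$, cut off the points within $2C$ of each face on another axis. Each such *margin* has two sides of length at most $2C$, so a grid of $q^{d-2}$ cells handles it. All margins together use at most $G\le g$ leaves, and they contain every point of every mixed cluster. Each unmixed outer cluster lies in a single slab. What remains of each slab is therefore a thin separable family, and these families need at most one leaf per unmixed outer cluster.

In both cases, the outer points use no more leaves than there are outer clusters, at depth $O_d(q^{d-1})$. The family at $v$ is reached after $O_d(q^{d-2})$ cuts. If $v$ is not a leaf, apply its cut and recurse on both sides. That cut splits the core, so on each side the sum of the side lengths of the bounding box decreases by at least $C$. There are at most $dq$ rounds along any path, and the total depth is $O_d(q^{d-1})$. $\square$

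**Corollary 13.** *Let $n$ be sufficiently large in terms of $d$, and let $n^{1-1/d}\le h\le n$. The union of $n$ separable clusters of width at most one has a tree of depth at most $h$ with at most $n$ leaves, each of width $O_d(n/h^{1/(d-1)})$.*

*Proof.* On each axis the shadows have total length at most $n$. Some translate of the grid of side $n+1$ therefore splits no cluster. Balanced searches on the $d$ axes separate its nonempty cells in depth at most $d\lceil\log_2n\rceil$.

For $1\le q\le n$, apply Lemma 12 in each cell with $C=(n+1)/q$. The total depth is at most $a(q^{d-1}+\log_2n)$ for some $a=a(d)\ge1$. For large $n$ we have $h\ge2a\log_2n$, so we may take $q=\lfloor(h/2a)^{1/(d-1)}\rfloor$. $\square$

## 7 Many levels and the scope of the results

For the matching lower bound, a base blocks all cuts on the axes $3,\dots,d$. A ladder on the first two axes can then use the other coordinates to keep its clusters apart.

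**Lemma 14** (A ladder over a base). *Let $h,m,F$ be positive integers with $F\le m$ and $F(h+4dm^{d-1})\le k$. In either norm, the price at $(k,h)$ is at least $(Fm^{d-2}-1)/2$.*

*Proof.* Put $C=Fm^{d-2}$ and $M=(m+1)C$. We may assume $C\ge2$. For an integer $p$, let $w_r(p)\in\{1,\dots,m\}^r$ list the base-$m$ digits of $p\bmod m^r$, each increased by one. Every cluster will consist of two points at distance one on an axis-parallel line.

*Construction.* The cluster $D(i,p)$ has coordinates $p,p+1$ on axis $i$. Its *sign* $\epsilon$ is $+1$ if $p\ge0$ and $-1$ otherwise. Its other coordinates have absolute values $Cw_{d-1}(p)$, with sign $\epsilon$ on axes $j<i$ and sign $-\epsilon$ on axes $j>i$. The base is
$$Y_0=\{D(i,p):1\le i\le d,\ -M\le p<M\}\setminus\{D(1,0)\}.$$

Let $a_\ell=1$ for even $\ell$ and $a_\ell=2$ for odd $\ell$. Put $g_0=0$, and $g_\ell=M+F\lfloor(\ell-1)/2\rfloor$ for $\ell\ge1$. The *key* $K_\ell$ has coordinates

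- $g_{\ell-1}$ and $g_{\ell-1}+1$ on axis $a_{\ell-1}$,
- $g_\ell+1$ on axis $a_\ell$,
- $Cw_{d-2}(\ell)$ on axes $3,\dots,d$.

Layer $\ell\ge1$ consists of $K_\ell$ and the clusters $D(a_\ell,p)$ with $g_\ell<p<g_\ell+F$. Let $Y_\ell$ be the base together with the first $\ell$ layers. Then $|Y_h|=2dM-1+hF\le k$.

*Depth.* The shadows of $Y_0$ cover $[-M,M]$ on every axis, except for the gap $(0,1)$ on axis $1$. Each key fills the preceding gap. By induction, for $\ell\ge1$ the shadows of $Y_\ell$ have union
$$[-M,g_\ell]\cup[g_\ell+1,g_\ell+F]$$
on axis $a_\ell$, and connected union on every other axis. Every nontrivial clean cut of $Y_\ell$ therefore separates layer $\ell$ from $Y_{\ell-1}$. Since $|Y_0|>1$, realizing $Y_h$ requires depth greater than $h$.

*Separability.* Any collection of clusters $D(i,p)$ with a common axis and sign is separable. Cuts on the other axes sort them by $w_{d-1}(p)$, and clusters with equal digits have disjoint shadows on axis $i$, since $m^{d-1}\ge C\ge2$. In layer $\ell$, a cut on axis $a_{\ell-1}$ detaches the key and leaves such a collection. In the base, the cut $x_1<1/2$ separates the signs. Within one sign, cuts on axes $i=d,d-1,\dots,2$ successively detach the clusters with axis $i$. Hence $Y_h$ is separable.

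*Distances.* We check that different clusters are at maximum-norm distance at least $(C-1)/2$.

1. Two clusters $D(i,p),D(i,p')$ with different signs or digits differ by at least $C$ on another axis. With equal digits, they differ by at least $m^{d-1}-1\ge C-1$ on axis $i$.
2. For $i<j$, the clusters $D(i,p),D(j,p')$ differ by at least $C$ on axis $j$ if their signs agree, and on axis $i$ otherwise.
3. The key $K_1$ has $x_1\in\{0,1\}$ and $x_2=M+1$. Every $D(2,p)$ has $|x_1|\ge C$, and every other $D(i,p)$ has $x_2\le M-C$.
4. A key $K_\ell$ with $\ell\ge2$ has $x_1,x_2\ge M$. On $K_1$ and on every $D(i,p)$, one of these coordinates is at most $M-C$.
5. Let $2\le\ell<\ell'$. If $w_{d-2}(\ell)\ne w_{d-2}(\ell')$, the keys differ by at least $C$ in some coordinate. Otherwise $\ell'-\ell\ge m^{d-2}$. On $K_\ell$ we have $x_1+x_2\in 2M+F(\ell-2)+\{1,2\}$, so this sum differs by at least $C-1$ between the two keys.

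Lemma 4 with $r=1/2$ completes the proof. $\square$

*Proof of Theorem 3.* Put $t=k-h$. The claimed order is $k/h^{1/(d-1)}$ when $h\le k/2$, and $t^{(d-2)/(d-1)}$ when $h>k/2$.

For $h\le k/2$, the upper bound is Corollary 13. For $h>k/2$, let $N=\max\{2t,n_0\}\le k$, where $n_0$ is large in terms of $d$. In a realizing tree, a lowest node with at least $N$ leaves below it has $n<2N$ of them. Rebuild its subtree by Corollary 13 with depth $\lfloor n/2\rfloor$. This costs a factor $O_d(t^{(d-2)/(d-1)})$. Only $k-n$ internal nodes lie outside the subtree, so the whole tree now has depth at most $k-n/2\le h$.

For the lower bound, put
$$m=\left\lfloor\left(\frac{\min\{h,t\}}{4d}\right)^{1/(d-1)}\right\rfloor .$$
If $m=0$ and $k$ is large, then $t<4d$, and the trivial bound one suffices. Otherwise take $F=1$ when $h>k/2$, and $F=\min\{m,\lfloor k/(2h)\rfloor\}$ when $h\le k/2$. Both choices satisfy Lemma 14. In the second case, $h\ge k^{1-1/d}$ gives $k/h\le h^{1/(d-1)}$, so $F=\Omega_d(k/h)$. The price is at least
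$$\max\{1,(Fm^{d-2}-1)/2\}\ge Fm^{d-2}/3,$$
which has the claimed order in both cases. $\square$

In the plane, Theorem 3 reads $\Theta(k/h)$, and in $\mathbb R^3$ it reads $\Theta(\sqrt{k(k-h)/h})$. At the lower end of the range, the price reaches $k^{1-1/d}$, the order of the price of explainability in [2]. By monotonicity, that lower bound persists at all smaller depths.

All comparisons use the explainable optimum and the same leaf budget, as in [3, 4]. Levels are counted down from the worst-case depth $k-1$, rather than from the depth of a given optimal tree. We have not optimized the thresholds $30$ and $222$, and, unlike the proofs in [4], ours have not been machine-checked. The exact Euclidean price of one level in the plane remains open within $[3,(1+\sqrt{34})/2]$. So does the exact maximum-norm price in dimensions $3$ through $221$.

## References

[1] Sanjoy Dasgupta, Nave Frost, Michal Moshkovitz, and Cyrus Rashtchian. Explainable $k$-means and $k$-medians clustering. In *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119, pages 7055–7065, 2020.

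[2] Eduardo S. Laber and Lucas Murtinho. On the price of explainability for some clustering problems. In *Proceedings of the 38th International Conference on Machine Learning*, PMLR 139, pages 5915–5925, 2021.

[3] Chengyuan Deng, Surya Teja Gavva, Karthik C. S., Parth Patel, and Adarsh Srinivasan. Impossibility of depth reduction in explainable clustering. arXiv:2305.02850v2, 2026.

[4] Yuran Xiu. A $\sqrt{17/2}$ lower bound for depth reduction in explainable planar $k$-center clustering. Manuscript, 15 October 2026.

[5] Sunil Arya. Binary space partitions for axis-parallel line segments: size-height tradeoffs. *Information Processing Letters* 84(4), pages 201–206, 2002.

[6] Dorit S. Hochbaum and Wolfgang Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1), pages 130–136, 1985.

[7] Buddhima Gamlath, Xinrui Jia, Adam Polak, and Ola Svensson. Nearly-tight and oblivious algorithms for explainable clustering. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2106.16147.
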